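# A direct proof of the uniqueness of distance covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance covariance measures the dependence of two random vectors by a weighted $L_2$ distance between characteristic functions. Székely and Rizzo (2012) showed that, among symmetric weights satisfying an integrability condition, rigid motion invariance and scale equivariance determine the weight almost everywhere, up to a constant factor. We give a short direct proof. For one explicit family of distributions the squared covariance is proportional to a local average of the weight, and the theorem follows from a linear change of variables and Lebesgue's differentiation theorem. No uniqueness theorem for Fourier transforms or Lévy measures is used.

## 1. Introduction

The distance covariance of $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ (Székely et al., 2007) compares their joint characteristic function with the one they would have if they were independent. The comparison is made in the $L_2$ norm with weight $\mathrm{const}/(|t|^{1+p}|s|^{1+q})$. Székely and Rizzo (2012) proved that, under the symmetry and integrability conditions recalled below, no other weight gives a rigid motion invariant and scale equivariant coefficient.

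We know of two earlier proofs, and both rest on the injectivity of an integral transform. Székely and Rizzo differentiate in the parameters of Gaussian distributions to obtain moment identities, sum a power series, and apply the uniqueness theorem for Fourier transforms. This yields a functional equation for the weight. A shorter argument, the closest to the present work, is due to Böttcher, Keller-Ressel and Schilling (2018, Section 5). From two-valued random vectors they obtain

$$
\iint(1-\cos\langle t,x\rangle)(1-\cos\langle s,y\rangle)\,w(t,s)\,dt\,ds=\mathrm{const}\cdot|x|\,|y|.
$$

The weight $w$ must still be recovered from this equation. For that they appeal to the uniqueness of the Lévy–Khintchine representation and to the known Lévy measure of the Cauchy law. These facts are needed in each variable in turn, because the weight does not define a Lévy measure on $\mathbb R^{p+q}$.

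In this note we choose the distributions so that there is no transform to invert. Their joint characteristic function differs from the product of the marginal ones only near two opposite points. Rotations and dilations move these points to any position $\pm(t,s)$ with $t,s\ne0$, and the value of the weight can be read off there. Beyond elementary integration, the proof uses only Cauchy's theorem, for one explicit integral on the line, and Lebesgue's differentiation theorem. The latter is unnecessary when the weight is continuous for $t,s\neq0$.

The device of perturbing a density by a cosine-modulated function with compactly supported Fourier transform is not new. See, for example, Sriperumbudur et al. (2010), who use it to decide which translation invariant kernels separate probability measures. Our contribution is its application to the uniqueness theorem.

## 2. Covariance defined by a weight function

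Put $d=p+q$ and write points of $\mathbb R^d$ as $z=(t,s)$, with $t\in\mathbb R^p$ and $s\in\mathbb R^q$. We consider random vectors $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ for which $E|X|$, $E|Y|$ and $E|X||Y|$ are finite. With $f$ denoting characteristic functions, let

$$
\Delta_{X,Y}(z)=f_{X,Y}(t,s)-f_X(t)f_Y(s),\qquad
\mathrm{dCov}_w^2(X,Y)=\int_{\mathbb R^d}|\Delta_{X,Y}(z)|^2\,w(z)\,dz. \tag{2.1}
$$

Here the weight $w\ge 0$ is measurable and does not depend on $X,Y$.

Székely and Rizzo (2012) impose three conditions. The first is integrability:

$$
\int_{\mathbb R^q}\int_{\mathbb R^p}\min\{1,|t|^2\}\,\min\{1,|s|^2\}\,w(t,s)\,dt\,ds<\infty. \tag{2.2}
$$

The second is symmetry:

$$
w(-t,s)=w(t,s)=w(t,-s). \tag{2.3}
$$

The third is rigid motion invariance and scale equivariance:

$$
\mathrm{dCov}_w^2(a_1+b_1C_1X,\ a_2+b_2C_2Y)=b_1b_2\,\mathrm{dCov}_w^2(X,Y) \tag{2.4}
$$

for all $X,Y$ as above, vectors $a_1,a_2$, numbers $b_1,b_2>0$ and orthogonal matrices $C_1,C_2$.

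By (2.2), $w$ is locally integrable on the open set $\Omega=\{(t,s):t\ne0,\ s\ne0\}$, whose complement is a null set. Lebesgue's differentiation theorem (Rudin, 1987, Theorem 7.7) therefore gives

$$
\lim_{r\to0}\ r^{-d}\int_{|v-z|\le r}|w(v)-w(z)|\,dv=0 \tag{2.5}
$$

for almost every $z\in\Omega$.

## 3. Determination of the weight function

**Theorem 1** (Székely and Rizzo, 2012). *If $w$ satisfies (2.2), (2.3) and (2.4), then*

$$
w(t,s)=\frac{\mathrm{const}}{|t|^{1+p}\,|s|^{1+q}}\qquad\text{for almost every }(t,s).
$$

The following lemma supplies the distributions to which we apply (2.4). Let $t_0\in\mathbb R^p$ and $s_0\in\mathbb R^q$ be the first standard basis vectors, and put $z_0=(t_0,s_0)$ and $Q=[-1,1]^d$.

**Lemma 1.** *There is a continuous even function $K:\mathbb R^d\to[-1,1]$, with $K(0)=1$ and $K=0$ outside $Q$, that has the following property. For every $0<\varepsilon<1$, some pair $(X_\varepsilon,Y_\varepsilon)$ with finite second moments satisfies*

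$$
\Delta_{X_\varepsilon,Y_\varepsilon}(z)=\frac12K\Big(\frac{z-z_0}{\varepsilon}\Big)+\frac12K\Big(\frac{z+z_0}{\varepsilon}\Big). \tag{3.1}
$$

**Proof.** Let $g(x)=c\,x^{-4}\sin^4(x/4)$ be the classical Jackson–de la Vallée Poussin probability density on $\mathbb R$. It is even and has finite variance. Its characteristic function $\varphi$ is real and even, and $\varphi(u)=0$ for $|u|\ge1$. Indeed, for $u\ge1$ the function $e^{iux}g(x)$ is entire and has modulus at most $c|x|^{-4}$ in the upper half-plane, so its integral over $\mathbb R$ vanishes by Cauchy's theorem.

Let $k(\xi)=\prod_{j=1}^d g(\xi_j)$. Its characteristic function $K(z)=\prod_{j=1}^d\varphi(z_j)$ is real, even and zero outside $Q$. The non-negative function

$$
\varepsilon^d\,k(\varepsilon\xi)\,\big(1+\cos\langle z_0,\xi\rangle\big),\qquad \xi\in\mathbb R^d, \tag{3.2}
$$

has finite second moments, and its integral against $e^{i\langle z,\xi\rangle}$ is

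$$
K\Big(\frac z\varepsilon\Big)+\frac12K\Big(\frac{z-z_0}{\varepsilon}\Big)+\frac12K\Big(\frac{z+z_0}{\varepsilon}\Big). \tag{3.3}
$$

If $t=0$ or $s=0$, then $z\pm z_0$ has a coordinate of modulus $1$, so the last two terms vanish. Taking $z=0$ shows that (3.2) is a probability density. Let $(X_\varepsilon,Y_\varepsilon)$ have this density. Taking $s=0$ and $t=0$ in turn gives

$$
f_{X_\varepsilon}(t)\,f_{Y_\varepsilon}(s)=K(t/\varepsilon,0)\,K(0,s/\varepsilon)=K(z/\varepsilon).
$$

Subtracting this from (3.3) yields (3.1). $\square$

**Proof of Theorem 1.** Fix $z=(t,s)\in\Omega$ satisfying (2.5). Choose orthogonal matrices with $C_1t_0=t/|t|$ and $C_2s_0=s/|s|$, and let $A=\mathrm{diag}(|t|C_1,|s|C_2)$. Then $Az_0=z$ and $|\det A|=|t|^p|s|^q$. For the pair

$$
X=C_1X_\varepsilon/|t|,\qquad Y=C_2Y_\varepsilon/|s|
$$

we have $\Delta_{X,Y}(v)=\Delta_{X_\varepsilon,Y_\varepsilon}(A^{-1}v)$.

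The two terms in (3.1) have disjoint compact supports in $\Omega$, and changing the sign of the argument interchanges them. Since $w(-v)=w(v)$, they contribute equally to $\mathrm{dCov}_w^2(X,Y)$. By (2.4) and the substitution $v=z+\varepsilon Ah$,

$$
\begin{aligned}
\frac{\mathrm{dCov}_w^2(X_\varepsilon,Y_\varepsilon)}{|t|\,|s|}
=\mathrm{dCov}_w^2(X,Y)
&=\frac12\int K\Big(\frac{A^{-1}(v-z)}{\varepsilon}\Big)^2w(v)\,dv\\
&=\frac{\varepsilon^d}{2}\,|t|^p|s|^q\int_QK(h)^2\,w(z+\varepsilon Ah)\,dh.
\end{aligned} \tag{3.4}
$$

Put $\kappa=\int_QK^2>0$ and $R=\max_{h\in Q}|Ah|$. As $K^2\le1$, the last integral in (3.4) differs from $\kappa\,w(z)$ by at most

$$
\frac{1}{\varepsilon^d\,|\det A|}\int_{|v-z|\le R\varepsilon}|w(v)-w(z)|\,dv,
$$

which tends to $0$ as $\varepsilon\to0$, by (2.5). Hence the following limit exists, and

$$
|t|^{1+p}\,|s|^{1+q}\,w(t,s)=\lim_{\varepsilon\to0}\frac{2\,\mathrm{dCov}_w^2(X_\varepsilon,Y_\varepsilon)}{\kappa\,\varepsilon^d}.
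$$

The right side does not depend on $(t,s)$. $\square$

## 4. Other exponents and weight measures

Székely and Rizzo (2012) also state the theorem for $\alpha$-distance covariance, $0<\alpha<2$, where the factor $b_1b_2$ in (2.4) becomes $(b_1b_2)^\alpha$. In (3.4) this only replaces the denominator $|t||s|$ by $(|t||s|)^\alpha$, so

$$
w(t,s)=\frac{\mathrm{const}}{|t|^{\alpha+p}\,|s|^{\alpha+q}}\qquad\text{for almost every }(t,s). \tag{4.1}
$$

Conditions (2.2) and (2.3) were used only to ensure that $w$ is locally integrable on $\Omega$ and that $w(-z)=w(z)$.

Böttcher et al. (2018) allow a measure $\rho$ in place of $w(z)\,dz$. The same computation covers this case.

**Corollary 1.** *Let $0<\alpha<2$, and let $\rho$ be a non-negative Borel measure on $\Omega$ that is finite on compact sets and invariant under $z\mapsto-z$. Suppose that $\mathrm{dCov}_\rho^2(X,Y)=\int_\Omega|\Delta_{X,Y}|^2\,d\rho$ satisfies (2.4), with factor $(b_1b_2)^\alpha$, for all pairs with finite second moments. Then $\rho$ has a density of the form (4.1).*

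**Proof.** For every $z=(t,s)\in\Omega$, the first line of (3.4) becomes

$$
2\,\mathrm{dCov}_\rho^2(X_\varepsilon,Y_\varepsilon)=(|t||s|)^\alpha\int K\Big(\frac{A^{-1}(v-z)}{\varepsilon}\Big)^2\rho(dv). \tag{4.2}
$$

The integrand lies in $[0,1]$ and vanishes outside the closed ball $B(z,R\varepsilon)$. It is at least $1/2$ on $B(z,\delta\varepsilon)$, for some $\delta>0$ independent of $\varepsilon$.

We use two standard facts about locally finite measures (Rudin, 1987, Theorems 7.14 and 7.15). As $r\to0$, the ratio $r^{-d}\rho(B(z,r))$ has a finite limit for Lebesgue almost every $z$. It tends to infinity almost everywhere with respect to the singular part of $\rho$.

Applying (4.2) at one point where the limit is finite shows that its left side is $O(\varepsilon^d)$. Then (4.2) gives $\rho(B(z,\delta\varepsilon))=O(\varepsilon^d)$ at every $z\in\Omega$, so the singular part is zero. Thus $\rho$ has an even, locally integrable density, and (4.1) applies. $\square$

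## 5. Summary

Multiplying a suitable product density by $1+\cos\langle z_0,\xi\rangle$ leaves the distributions of $X$ and $Y$ unchanged, and alters their joint characteristic function only near $\pm z_0$. For a symmetric weight satisfying (2.2), the squared covariance of the resulting pair is therefore proportional to a local average of the weight. Rigid motion invariance and scale equivariance relate these averages at different points, and force $|t|^{1+p}|s|^{1+q}w(t,s)$ to be constant almost everywhere. In this expression the powers $p$ and $q$ come from the Jacobian, and the remaining factor $|t||s|$ comes from equivariance.

## References

Böttcher, B., Keller-Ressel, M., Schilling, R.L., 2018. Detecting independence of random vectors: generalized distance covariance and Gaussian covariance. Modern Stochastics: Theory and Applications 5, 353–383. arXiv:1711.07778.

Rudin, W., 1987. Real and Complex Analysis, third ed. McGraw-Hill, New York.

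Sriperumbudur, B.K., Gretton, A., Fukumizu, K., Schölkopf, B., Lanckriet, G.R.G., 2010. Hilbert space embeddings and metrics on probability measures. Journal of Machine Learning Research 11, 1517–1561. arXiv:0907.5309.

Székely, G.J., Rizzo, M.L., 2012. On the uniqueness of distance covariance. Statistics and Probability Letters 82, 2278–2282.

Székely, G.J., Rizzo, M.L., Bakirov, N.K., 2007. Measuring and testing dependence by correlation of distances. Annals of Statistics 35, 2769–2794.
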